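# Motiflets Revisited - A Short Proof of the 2-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The top $k$-Motiflet of a time series is a set of $k$ non-overlapping subsequences whose largest pairwise distance is as small as possible. Schäfer and Leser approximate it by joining each subsequence with its closest non-overlapping neighbours. Their main theoretical claim is that this gives a 2-approximation in time $O(kn^2+nk^2)$.

We give a proof of a few lines that covers all $k$ at once, including overlaps, pruning and ties. It requires that the neighbours be closest *as a set*, which a one-line recurrence achieves within the same time bound. This requirement cannot be dropped. If the neighbours are picked one at a time, as in the published procedure, the claim is true for $k\le3$ but false for every $k\ge4$, where the ratio is unbounded. We also show that the factor 2 is tight on actual time series for every $k\ge3$.

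## 1 Introduction

Motif discovery looks for patterns that recur, up to small deviations, in a time series (TS). Earlier definitions of motif sets ask the user for a distance threshold. The $k$-Motiflets of Schäfer and Leser [1] ask for the number $k$ of occurrences instead, and minimize the *extent*, the largest distance between two occurrences. The approximate algorithm of [1] builds one candidate set around each subsequence and keeps the best.

The argument for its factor 2 in [1] constructs a grid of points for $k=3$ and a higher-dimensional configuration, under the $L_1$ distance, for $k>3$. These are presented as worst cases. Such examples bound the ratio from below, but do not show that no input is worse. The upper bound needs no construction. It suffices to look at one iteration, whose query belongs to an optimal set.

One point needs care. The step that extracts the closest non-overlapping neighbours has two readings. An *exact* query minimizes the distance to the farthest selected neighbour. A *greedy* query repeatedly takes the nearest subsequence that is still allowed, and this is the procedure described in [1]. Consider, for instance,

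$$T=(0,\,100,\,210,\,320,\,441,\,804,\,1134,\,1464,\,1764,\,2664,\,5364)$$

with motif length 3 and $k=4$. The optimal extent is below $0.096$, while greedy queries yield an extent above $0.43$ (Section 5.1). So the general claim has no proof under the greedy reading.

We make three contributions:

1. We prove the 2-approximation with exact queries, for every TS, motif length and $k$, within the original time bound (Theorem 1). The whole proof is in Section 4.2.
2. We show that the factor is tight for every $k\ge3$, by a single construction under the z-normalized distance (Theorem 2).
3. We show that greedy queries have no bounded ratio for $k\ge4$ (Theorem 3), and we prove guarantees that they do retain (Theorem 4).

## 2 Background and Definitions

We use the problem definition of [1] and identify subsequences with their offsets.

**Definition 1.** *Subsequences:* For a TS $T=(t_1,\dots,t_n)$ and a length $l$, the subsequence at offset $i\in\{1,\dots,N\}$, where $N=n-l+1$, is $(t_i,\dots,t_{i+l-1})$.

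**Definition 2.** *Distance:* Let $z_i$ be the subsequence at offset $i$ after subtracting its mean and dividing by its standard deviation, which is assumed to be non-zero. The z-normalized Euclidean distance is $D_{ij}=\|z_i-z_j\|_2$.

Being a Euclidean distance between the vectors $z_i$, the matrix $D$ is symmetric and satisfies the triangle inequality.

**Definition 3.** *Valid set:* Let $h=\lfloor l/2\rfloor$. Offsets $i$ and $j$ *overlap* if $|i-j|\le h$. A set of offsets is *valid* if no two distinct members overlap.

**Definition 4.** *Top $k$-Motiflet:* The extent of a set $C$ is $\operatorname{extent}(C)=\max_{a,b\in C}D_{ab}$. A top $k$-Motiflet is a valid $k$-set of minimal extent. We write $EF(k)$ for this minimum, and put $EF(k)=\infty$ if there is no valid $k$-set.

Throughout, the input satisfies $k\ge2$ and $EF(k)<\infty$.

**Definition 5.** *Queries:* Let $I$ be a set of offsets and let $i\in I$.

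- An *exact query* returns a valid $k$-set $C$ with $i\in C\subseteq I$ that minimizes the *radius* $\max_{j\in C}D_{ij}$. It fails if there is no such set.
- A *greedy query* starts from $\{i\}$. It then adds, $k-1$ times, an offset of $I$ nearest to $i$ among those that overlap no chosen offset. It fails if it runs out of offsets.

Ties may be broken arbitrarily.

## 3 Related Work

Without the overlap constraint, finding a top $k$-Motiflet is the problem of choosing $k$ points of minimum diameter, studied by Aggarwal et al. [2]. Eppstein and Erickson [3] approach it by examining the nearest neighbours of each point. It is folklore that the best set formed by a point and its $k-1$ nearest neighbours is a 2-approximation. The same passage from radius to diameter appears in the clustering algorithm of Gonzalez [4].

For motif sets, the closest work is the later paper of Schäfer and Leser on Leitmotifs [5]. It observes that the extent of a candidate lies between its radius and twice its radius. Its neighbours are again selected greedily, as they are in the nearest-neighbour routines of Yeh et al. [6].

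| Argument | What it establishes | Overlaps |
|---|---|---|
| Motiflets [1] | Point configurations aimed at ratio 2 | Not treated in the argument |
| Folklore | Ratio at most 2 | Absent from the problem |
| Leitmotifs [5] | Extent at most twice the candidate's own radius | Greedy queries |
| This paper | Ratio at most 2, and tight | Exact queries; false for greedy queries if $k\ge4$ |

Our proof of the upper bound is the folklore argument, and we claim no novelty for its use of the triangle inequality. To apply it to Motiflets, one must know that some candidate has radius at most the optimal extent. Greedy queries violate this, and exact queries satisfy it by definition. We compute exact queries with a min-max version of the textbook recurrence for weighted interval scheduling [7, Section 6.1]. We know of no earlier complete proof under the overlap constraint, and of no earlier counterexample.

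The only result we import concerns running time: the matrix $D$ can be computed with $O(n^2)$ arithmetic operations, independently of $l$ [8].

## 4 Approximate k-Motiflets

### 4.1 Intuition

An optimal set has small radius around each of its own members. When one of these members is the query, the answer is at least as good in radius. Passing from radius to extent then costs at most a factor of 2.

### 4.2 Approximate k-Motiflet Algorithm

Algorithm 1 is the algorithm of [1], with the neighbour step written as a query and with failed queries skipped. The variable $d$ holds the best extent so far and is used for pruning.

**Algorithm 1** (input $T,k,l$)

```
1  compute D;  (M, d) ← (∅, ∞)
2  for i = 1, …, N:
3      I ← {j : D[i,j] < d} ∪ {i}
4      C ← QUERY(i, I, k)
5      if the query succeeded and extent(C) < d:
6          (M, d) ← (C, extent(C))
7  return (M, d)
```

**Theorem 1.** *With exact queries, Algorithm 1 runs in time $O(kn^2+nk^2)$ and returns a valid $k$-set of extent at most $2\,EF(k)$.*

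#### 4.2.1 Complexity

Fix a query $i$. Give offset $j$ the weight $w_j=D_{ij}$ if $j\in I$ and $|i-j|>h$, and the weight $\infty$ otherwise. Let $R(c,j)$ be the least possible maximum weight of a valid $c$-subset of $\{1,\dots,j\}$. Such a set either omits $j$, or contains $j$ and has all its other members in $\{1,\dots,j-h-1\}$. Hence

$$R(c,j)=\min\Bigl\{R(c,j-1),\ \max\{w_j,\ R(c-1,j-h-1)\}\Bigr\},$$

with $R(0,j)=0$ for all $j$, and $R(c,j)=\infty$ for $c\ge1$ and $j\le0$.

If $R(k-1,N)=\infty$, the query fails. Otherwise we trace back a minimizing set and add $i$. Each iteration thus takes $O(kn)$ time for the query and $O(k^2)$ for the extent. Together with $O(n^2)$ for $D$, this gives the stated bound.

#### 4.2.2 2-Approximation

Let $O$ be a top $k$-Motiflet, let $r=EF(k)$, and consider the iteration of any $i\in O$. Since $d$ never increases, it suffices to show that $d\le2r$ after this iteration.

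If $d\le r$ beforehand, we are done. Otherwise $O\subseteq I$, so $O$ is a possible answer to the query, and its radius is at most $r$. The query therefore returns a set $C$ of radius at most $r$. For all $a,b\in C$,

$$D_{ab}\le D_{ai}+D_{ib}\le2r.$$

Thus $d\le2r$ after lines 5 and 6. As $d$ is finite, $M$ is the answer to a query and hence a valid $k$-set. This proves Theorem 1. ∎

### 4.3 Worst-Case Instances

It is also asserted in [1] that the factor is precisely 2. We prove this for all $k\ge3$ at once.

**Theorem 2.** *For every $k\ge3$ and $c<2$, there are $T$ and $l$ with $EF(k)>0$ on which Algorithm 1, with either kind of query, returns an extent greater than $c\cdot EF(k)$.*

*Proof.* We construct a point set and then write it into a TS.

*The points.* Let $v_1,\dots,v_m$ be the vertices of a regular $m$-gon centred at the origin, with $m\ge4$ and side length $s\in(2,\sqrt6)$. Let $u_j=e_j-e_{j+1}\in\mathbb R^k$, where the $e_j$ are the standard unit vectors. All indices are cyclic. The vector $u_j$ has distance $\sqrt6$ from $u_{j\pm1}$ and distance 2 from the other $k-3$ vectors.

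Let $X$ consist of all pairs $(v_a,u_j)\in\mathbb R^{k+2}$. These have a common norm, and fixing $a$ gives $k$ points of diameter $\sqrt6$. Exactly $k$ points of $X$ are at distance less than $\sqrt6$ from $(v_a,u_j)$:

- the point itself;
- $k-3$ further points with the same $a$;
- the two points $(v_{a\pm1},u_j)$.

Indeed, changing both components costs at least $\sqrt{s^2+4}>\sqrt6$, and moving to a non-adjacent vertex costs at least $2s\cos(\pi/m)>\sqrt6$. The last two points in the list are $2s\cos(\pi/m)$ apart.

*The series.* For each $x\in X$, form the block $(1,1,-1,-1,\delta x,-\delta x)$ of length $l=2k+8$. Concatenate the blocks, with one separator value between consecutive blocks. Choose the separators to be distinct numbers in $(0,1)$.

The blocks do not overlap. They have mean zero and a common standard deviation. The distance between the blocks of $x$ and $y$ is therefore $\lambda\|x-y\|$, where $\lambda>0$ is independent of $x,y$ and tends to 0 as $\delta\downarrow0$.

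Any subsequence that is not a block contains exactly one separator and misses just one of the $l$ block positions. So at $\delta=0$ every subsequence has minimum $-1$ and maximum $1$, and two subsequences have distance zero only if they are equal as vectors. The offset of a non-block is determined by the value and position of its separator. Hence, at $\delta=0$, a non-block has positive distance from every other subsequence. By continuity, we can fix $\delta>0$ so small that all these distances exceed $2\sqrt6\,\lambda$.

*The ratio.* A candidate built around a non-block has extent above $2\sqrt6\,\lambda$. Around a block, the $k$ blocks listed above form a valid set and are strictly nearer than all other subsequences. Any successful query of either kind returns exactly this set, whose extent is at least $2\lambda s\cos(\pi/m)$. The first query succeeds, and $0<EF(k)\le\sqrt6\,\lambda$. The ratio is thus at least $2s\cos(\pi/m)/\sqrt6$, which tends to 2 as $s\to\sqrt6$ and $m\to\infty$. ∎

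## 5 Greedy Queries

A greedy query may choose one offset that overlaps two members of the optimal set. We first show that this can spoil every query at once, and then bound the damage.

### 5.1 No Bounded Ratio for k ≥ 4

**Theorem 3.** *For every $k\ge4$ and every $c$, there is a TS of length $2k+3$ such that, for $l=3$, we have $EF(k)>0$ and Algorithm 1 with greedy queries returns an extent greater than $c\cdot EF(k)$.*

*Proof.* For $l=3$, distinct offsets overlap exactly when they are consecutive. In a strictly increasing TS, we may prescribe any positive ratios

$$\rho_j=\frac{t_{j+2}-t_{j+1}}{t_{j+1}-t_j}.$$

After centring, subsequence $j$ is a positive multiple of $(-1,0,1)+\frac{\rho_j-1}{3(\rho_j+1)}(1,-2,1)$. The two vectors here are orthogonal, so

$$D_{ij}=2\sqrt3\,\sin\frac{|\theta(\rho_i)-\theta(\rho_j)|}{2},\qquad \theta(\rho)=\arctan\frac{\rho-1}{\sqrt3\,(\rho+1)}.$$

The function $\theta$ is continuous and strictly increasing, with values in $(-\pi/6,\pi/6)$. Take $a>1$ close to 1, and prescribe

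$$(\rho_1,\dots,\rho_{2k+1})=\bigl(a,1,a,\ 3,\ \tfrac1a,1,\tfrac1a,\ \underbrace{3,1,\ \dots,\ 3,1}_{k-4\text{ pairs}},\ 3,3\bigr).$$

Call the $k-1$ offsets with ratio 3 *far*, and the others *near*. The near offsets consist of the triples $\{1,2,3\}$ and $\{5,6,7\}$ and of $k-4$ isolated offsets. So the only valid $k$-set of near offsets is $O=\{1,3,\dots,2k-1\}$, and its extent is $D_{1,5}>0$.

Every other valid $k$-set contains both a near and a far offset, and so has extent at least $D_{1,4}$. As $a\downarrow1$, we have $D_{1,4}/D_{1,5}\to\infty$. It remains to show that the algorithm returns a set other than $O$.

Suppose that a greedy query from $i$ returns $O$, so that $i\in O$. If $i\notin\{5,7\}$, then $\rho_i\ge1$ and $D_{i,6}<D_{i,5}=D_{i,7}$. Just before the first of the offsets 5 and 7 is added, the nearer offset 6 also lies in $I$ and overlaps no chosen offset. This contradicts the greedy rule. If $i\in\{5,7\}$, then $D_{i,2}<D_{i,1}=D_{i,3}$, and offset 2 gives the same contradiction.

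Finally, the algorithm does return a set. Its first query collects the offsets 1, 3 and 6 and the $k-4$ isolated near offsets. Offset $2k+1$ is then still available, so this query succeeds. ∎

The series in the introduction is the case $k=4$, $a=1.1$. There, $D_{1,5}\approx0.0952$ and $D_{1,4}\approx0.4380$.

### 5.2 Remaining Guarantees

For $k=2$, greedy queries are exact, and Theorem 1 applies. For larger $k$ we use the standard fact that an interval meets at most two pairwise disjoint intervals of its own length.

**Theorem 4.** *Let $k\ge3$, and let $d$ be the value returned by Algorithm 1 with greedy queries.*

*(a) We have $d\le2\,EF(2k-3)$. In particular, the algorithm is a 2-approximation for $k=3$.*

*(b) If the offsets of some top $k$-Motiflet are pairwise more than $l$ apart, then $d\le2\,EF(k)$.*

*Proof.* For (a), we may assume $EF(2k-3)<\infty$. Let $O$ be a top $(2k-3)$-Motiflet, and let $i$ be its second smallest offset. For (b), let $O$ be the given Motiflet, and let $i$ be any member.

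Put $r=\operatorname{extent}(O)$. As in Section 4.2.2, we may assume that $O\subseteq I$ in iteration $i$, and it suffices to show that the query succeeds with radius at most $r$.

Call a member of $O$ *blocked* if it equals or overlaps a chosen offset. While some member is unblocked, the next greedy choice exists and lies within distance $r$ of $i$. Before any such choice, $t\le k-2$ offsets have been added to $i$, and $i$ blocks only itself.

In (b), each added offset blocks at most one member. So at most $k-1<|O|$ members are blocked.

In (a), each added offset blocks at most two members, since any three members span more than $2h$. If the smallest member is unblocked, we are done. Otherwise, an added offset that blocks it lies to the left of $i$ and does not overlap $i$, so it blocks no other member. At most $1+1+2(t-1)\le2k-4<|O|$ members are then blocked. ∎

## 6 Conclusion

The 2-approximation for $k$-Motiflets follows from one iteration of the algorithm and one triangle inequality, provided that the query returns a valid set of minimum radius. Such queries fit within the original time bound, and the factor is tight for every $k\ge3$. The published greedy query keeps the guarantee for $k\le3$ and for well-separated occurrences, but has no bounded ratio in general. These are worst-case statements and do not affect the measurements reported in [1]. We have not measured how often the two kinds of query differ on real data.
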